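\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\s{\boldsymbol{s}}
\def\a{\boldsymbol{a}}
\def\T{\mathcal{T}}
\def\Sample{\mathsf{Sample}}
\def\Coin{\mathsf{Coin}}

\title{Exactly Optimal Control of Weakly Coupled MDPs\\ in Polynomial Time at Every Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that entropy-regularized \emph{weakly coupled Markov decision processes} (WCMDPs) can be controlled exactly optimally in expected time polynomial in the number $N$ of subproblems, for every fixed temperature $\tau>0$ and discount factor $\gamma<1$. The subproblems may all differ, have arbitrary dynamics, and share an exogenous state with a fixed number of values. We require an idle action, budgets proportional to $N$, and, if there are several linking constraints, a linear independence condition. The result rests on a formula for the duality gap: up to an additive constant, the optimal value equals the Lagrangian bound minus $\tau\,\E\sum_{t,l}\gamma^t\log(1+\sqrt N\lambda^*_{t,l})$, where $\lambda^*$ are the optimal multipliers. Our algorithm uses this corrected bound as an envelope for rejection sampling. After a polynomial training phase, it draws each action from the optimal policy of the true system, with no approximation error, using $O(N^2)$ simulator calls in expectation. At $\tau=0$, finding an optimal action in the same class is NP-hard.
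\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a system with many components faces exponentially many states and exponentially many actions. Structure is the usual remedy, but it tends to come at a price: one solves a tractable relaxation and accepts the policy that it suggests. It is much less clear when a relaxation can lead an efficient algorithm all the way to the optimal policy.

We study this question for \emph{weakly coupled MDPs} (WCMDPs), in which $N$ subproblems interact only through constraints on their joint action. Pricing the constraints splits the problem into $N$ small ones and gives an upper bound on its value \citep{hawkins,adelman}. El Shar and Jiang \citep{elshar} proposed using this bound to pursue the optimum itself. In their weakly coupled Q-learning (WCQL), \emph{subagents} learn the Lagrangian bound on action values, and the bound guides a \emph{main agent} that works on the full problem. They prove that WCQL converges. However, the main agent keeps a table of all joint state-action pairs and must visit each of them, and the deep version of the method has no guarantee. Their work leaves open whether the subagents can remove the exponential cost of optimality.

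We prove that they can when the objective includes an entropy bonus of any fixed weight $\tau>0$. The optimal policy then plays $\a$ with probability proportional to $\exp(Q^*(\s,\a)/\tau)$. An additive upper bound on $Q^*$ gives a product measure that dominates these weights, so it can serve as a proposal for rejection sampling. The acceptance probability is exponentially small in the duality gap, and the familiar $O(\sqrt N)$ estimate of the gap is far too weak. Most of our work goes into determining the gap to within a constant.

\textbf{Main contributions.}
\begin{enumerate}
\item First, we give an explicit correction to the Lagrangian bound that is within $O(1)$ of the optimal value at every state, although the value itself is of order $N$ (Theorem~\ref{T:gap}). No indexability, mixing, attractor, or strict complementarity condition is needed.
\item Second, we propose \emph{weakly coupled Q-sampling} (WCQS), which samples the optimal policy exactly and estimates the optimal value without bias, in expected polynomial time (Theorem~\ref{T:main}). The dynamics are accessed only through a simulator. Although the subagents are trained on finitely many samples, their errors do not carry over to the policy.
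\item Finally, we show that the restriction to positive temperature is necessary: the same class is NP-hard at $\tau=0$ (Proposition~\ref{P:hard}).
\end{enumerate}

\section{Related Literature}

\textbf{Weakly coupled MDPs.} The Lagrangian approach goes back to Whittle \citep{whittle} and was extended in \citep{hawkins,adelman}. We use multipliers indexed by the history of the exogenous state, as introduced by Brown and Zhang \citep{brownzhang}. Restless bandits are PSPACE-hard in general \citep{pt}, and the literature has concentrated on approximation. In finite horizon, policies based on relaxations lose $O(\sqrt N)$ in total \citep{brownsmith}. For identical subproblems, the loss drops to $O(1)$ or below under nondegeneracy \citep{zf,gast}, and to $\tilde O(1)$ when the fluid solution is unique \citep{yan}. See \citep{hong} for the average-reward criterion and \citep{killian,wu} for learning. These results concern $\tau=0$, and we do not improve their guarantees for that objective. To our knowledge, no polynomial-time algorithm was known to attain, or approximate to arbitrary additive accuracy, the optimum of heterogeneous WCMDPs with arbitrary dynamics, with or without regularization.

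\textbf{Planning with entropy regularization.} The regularized objective underlies soft Q-learning \citep{haarnoja} and logit models of dynamic choice \citep{rust}. Grill et al.\ \citep{grill} showed that it permits planning with a number of simulator calls polynomial in the inverse accuracy and independent of the number of states; see also \citep{meunier,dam}. These bounds depend on the number of actions, or exponentially on the ratio of the reward range to $\tau$. Either dependence is exponential in $N$ for a WCMDP.

\textbf{Counting and exact simulation.} Without dynamics, our problem is a weighted count of knapsack solutions \citep{dyer}. Exponential tilting followed by a local limit theorem is a classical way to estimate such counts \citep{bahadur,barvinok}, and our correction is a dynamic version of the Bahadur--Rao factor. The new difficulty is that each action perturbs the prices of all later periods. The main agent is assembled from standard devices: Poisson coins \citep{beskos}, Bernoulli factories \citep{nacu,huber}, and randomized telescoping \citep{rhee}. Dughmi et al.\ \citep{dughmi} used Bernoulli factories to sample from exponential weights of unknown expectations in a one-stage problem.

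\section{Preliminaries}

This section defines the model and its relaxation. Appendix~\ref{A:proofs} contains all proofs.

\subsection{Weakly Coupled MDPs}

The state is $\s=(x_1,\dots,x_N,w)$. The exogenous part $w$ lies in a finite set $\mathcal W$ and follows a kernel $q(w'\,|\,w)$. Subproblem $i$ has at most $M$ states $x_i$ and at most $A$ actions $a_i$. Writing $s_i=(x_i,w)$, it earns $r_i(s_i,a_i)$, consumes $d_i(s_i,a_i)\in\mathbb R^L$, and moves according to $p_i(x_i'\,|\,s_i,a_i)$. Given $(\s,\a)$, the variables $x_1',\dots,x_N',w'$ are independent. Put
\[
r(\s,\a)=\sum_i r_i(s_i,a_i),\qquad d(\s,\a)=\sum_i d_i(s_i,a_i),\qquad \mathcal A(\s)=\{\a: d(\s,\a)\le b(w)\}.
\]

\begin{assumption}[Resource constraints]\label{As:1}
We have $r_i\in[0,1]$, $d_i\in[0,1]^L$, and $b(w)\in[\beta N,N]^L$ for some $\beta>0$. Each subproblem has an idle action $0$ with $d_i(s_i,0)=0$.
\end{assumption}

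\begin{assumption}[Independent constraints]\label{As:2}
Either $L=1$, or there is $\kappa>0$ such that $\sum_i\sum_{a_i}d_i(s_i,a_i)d_i(s_i,a_i)^\intercal\succeq\kappa N I$ at every state.
\end{assumption}

Neither assumption restricts the transitions. Throughout, \emph{constants} depend only on $\gamma,\tau,L,A,\beta,\kappa$, and, in complexity bounds, on $|\mathcal W|$. They never depend on $N$, $M$, or the rest of the instance. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Entropy Regularization}

Fix $\gamma\in(0,1)$ and $\tau>0$, and let $H=1/(1-\gamma)$. The agent chooses a distribution on $\mathcal A(\s)$ and receives the reward plus $\tau$ times the entropy of that distribution. In particular, the linking constraints hold on every sample path. The optimal discounted value $V^*$ is the fixed point of the monotone $\gamma$-contraction
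\[
(\T V)(\s)=\tau\log\sum_{\a\in\mathcal A(\s)}\exp\Bigl(\frac{r(\s,\a)+\gamma\,\E[V(\s')\,|\,\s,\a]}{\tau}\Bigr).
\]
With $Q^*(\s,\a)=r(\s,\a)+\gamma\,\E V^*(\s')$, the optimal policy is $\pi^*(\a\,|\,\s)=\exp((Q^*(\s,\a)-V^*(\s))/\tau)$ on $\mathcal A(\s)$.

\subsection{Lagrangian Relaxation}

Given the current exogenous state $w$, consider the tree of histories $v=(w_0,\dots,w_t)$ of positive probability with $w_0=w$. Its root is denoted $o$. Write $w(v)=w_t$ and $b_v=b(w_t)$, and let $v'$ be a random child of $v$. With $\omega_v=\gamma^t\,\Pr(v)$, we have $\sum_v\omega_v=H$. For arrays indexed by the tree, let $\langle y,z\rangle=\sum_v\omega_v\,y_v^\intercal z_v$ and $\|y\|^2=\langle y,y\rangle$.

Set $\bar V=H(1+\tau\log A)$ and $\bar\lambda=1+\bar V/\beta$. Let $\Lambda$ be the set of arrays $\lambda$ with every $\lambda_v\in[0,\bar\lambda]^L$. For $\lambda\in\Lambda$, the values and policy of subagent $i$ are given by the unique bounded solution of
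\begin{equation}\label{E:sub}
\begin{aligned}
Q^\lambda_{i,v}(x,a)&=r_i(x,w(v),a)-\lambda_v^\intercal d_i(x,w(v),a)+\gamma\,\E V^\lambda_{i,v'}(x'),\\
V^\lambda_{i,v}(x)&=\tau\log\sum_a e^{Q^\lambda_{i,v}(x,a)/\tau},\qquad \pi^\lambda_{i,v}(a\,|\,x)=e^{(Q^\lambda_{i,v}(x,a)-V^\lambda_{i,v}(x))/\tau}.
\end{aligned}
\end{equation}
The dual function and the Lagrangian bound are
\[
D_{\s}(\lambda)=\langle\lambda,b\rangle+\sum_iV^\lambda_{i,o}(x_i),\qquad U(\s)=\min_{\lambda\in\Lambda}D_{\s}(\lambda).
\]
Suppose the subagents start from $\s$ and follow their policies independently, ignoring the constraints. We write $m_v^\lambda(\s)$ for their expected total consumption at node $v$, conditional on the history $v$. We also write $\lambda^{w'}$ for the restriction of $\lambda$ to the subtree rooted at $(w,w')$, and
\[
\pi^\lambda(\a\,|\,\s)=\prod_i\pi^\lambda_{i,o}(a_i\,|\,x_i),\qquad
\varphi^\lambda(\s,\a)=\mathbf 1\{\a\in\mathcal A(\s)\}\,e^{-\lambda_o^\intercal(b(w)-d(\s,\a))/\tau}.
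\]
The factor $\varphi^\lambda\in[0,1]$ removes infeasible actions and penalizes unused resources at their current price.

\begin{prop}\label{P:dual}
Under Assumption~\ref{As:1}, the following hold for every $\s$ and $\lambda\in\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item $0\le V^\lambda_{i,v}\le\bar V$ and $\pi^\lambda_{i,v}\ge\rho:=e^{-(\bar V+L\bar\lambda)/\tau}$.
\item $D_{\s}$ is convex, has subgradient $b-m^\lambda(\s)$ at $\lambda$, and attains its minimum. Every minimizer $\lambda^*$ satisfies
\begin{equation}\label{E:cs}
m_v^{\lambda^*}(\s)\le b_v\quad\text{and}\quad \lambda_v^{*\intercal}\bigl(b_v-m_v^{\lambda^*}(\s)\bigr)=0\qquad\text{for all }v.
\end{equation}
\item For $\a\in\mathcal A(\s)$,
\begin{equation}\label{E:onestep}
r(\s,\a)+\gamma\,\E D_{\s'}(\lambda^{w'})=D_{\s}(\lambda)+\tau\log\bigl(\pi^\lambda(\a\,|\,\s)\,\varphi^\lambda(\s,\a)\bigr).
\end{equation}
In particular, $V^*\le U$.
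\end{enumerate}
\end{prop}

This is the regularized, history-dependent form of the weak duality and decomposition in \citep[Proposition 1]{elshar}.

\section{The Corrected Lagrangian Bound}

Define
\[
\psi(\lambda_v)=\sum_{l=1}^L\log\bigl(1+\sqrt N\,\lambda_{v,l}\bigr),\qquad
\tilde D_{\s}(\lambda)=D_{\s}(\lambda)-\tau\sum_v\omega_v\,\psi(\lambda_v).
\]

\begin{thm}\label{T:gap}
Under Assumptions~\ref{As:1} and~\ref{As:2}, the following hold at every state $\s$.
\begin{enumerate}[label=(\roman*)]
\item $D_{\s}$ has a unique minimizer $\lambda^*(\s)$, and
\[
\Bigl|\,U(\s)-V^*(\s)-\tau\sum_v\omega_v\sum_{l=1}^L\log\bigl(1+\sqrt N\,\lambda^*_{v,l}(\s)\bigr)\Bigr|\le C .
\]
\item For every constant $B$ there is a constant $C_B$ such that each $\lambda\in\Lambda$ with $D_{\s}(\lambda)\le U(\s)+B$ satisfies $|\tilde D_{\s}(\lambda)-V^*(\s)|\le C_B$ and
\[
\pi^*(\a\,|\,\s)\le C_B\,e^{\psi(\lambda_o)}\pi^\lambda(\a\,|\,\s)\varphi^\lambda(\s,\a)\ \text{ for all }\a,\qquad
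e^{\psi(\lambda_o)}\sum_{\a}\pi^\lambda(\a\,|\,\s)\varphi^\lambda(\s,\a)\le C_B .
\]
\end{enumerate}
\end{thm}

By part (i), the duality gap never exceeds $\tfrac12\tau LH\log N+C$. Part (ii) says that the optimal policy is dominated, up to a constant factor, by the subagents' policy after reweighting by $\varphi^\lambda$ and normalizing.

\begin{example}
Take an even number $N$ of single-state subproblems with $a_i\in\{0,1\}$, $r_i=d_i=a_i$, and $b=N/2$. Then $\lambda^*\equiv1$, each subagent flips a fair coin, and $U=HN(\frac12+\tau\log2)$. Stirling's formula gives
\[
V^*=H\tau\log\sum_{j\le N/2}\binom Nj e^{j/\tau}=U-\tfrac12\tau H\log N+O(1),
\]
as the theorem predicts. Independent coins miss the budget by about $\sqrt N$, and repairing the miss afterwards loses order $\sqrt N$. Conditioning the coins to meet the budget loses only $\frac12\log N$ units of entropy.
\end{example}

With dynamics, the state also fluctuates by about $\sqrt N$. Correcting this in one period creates new deviations in the next, and these could in principle grow faster than they are discounted. The central step of the proof, Lemma~\ref{L:growth}, rules this out by showing that $D_{\s}$ grows quadratically in the discounted norm, whatever the transitions are. The reason is that the idle action is never charged. If a change of prices leaves the subagents' policies almost unchanged, then following the idle action shows that it leaves their values almost unchanged too, and this forces the change of prices to be small.

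\section{Weakly Coupled Q-Sampling}

\subsection{Setup}

The functions $r_i$, $d_i$ and $b$ are known. The kernels $p_i$ and $q$ are unknown, but a simulator returns an independent successor of any feasible pair $(\s,\a)$. Arithmetic operations, $\exp$, $\log$, and draws from uniform or geometric distributions take unit time.

We use one published result on exact simulation. A \emph{$y$-coin} is a coin that shows heads with probability $y$.

\begin{lem}[Huber {\citep[Theorem 1]{huber}}]\label{L:huber}
Let $K>1$ and $\epsilon\in(0,1)$. There is an algorithm that, given independent $y$-coins with $y$ unknown and $Ky\le1-\epsilon$, produces a $Ky$-coin. It uses at most $9.5K/\epsilon$ flips in expectation, with constant work per flip.
\end{lem}

\subsection{Algorithm Description}

WCQS has three parts. Appendix~\ref{A:main} verifies the bounds stated in this description.

\textbf{Subproblems and subagents.} In a single training phase, estimate each row of $q$ and of every $p_i$ to total variation distance $N^{-2}$. Later, whenever a state $\s$ is encountered, minimize the dual function of the estimated model by $N^2$ projected subgradient steps, with the tree truncated at depth $T=1+\lceil\log N/\log(1/\gamma)\rceil$. This is a deterministic computation. It gives multipliers $\hat\lambda$, the corrected bound $\hat U(\s)$, the product policy $\hat\pi(\cdot\,|\,\s)$, and the weight $\hat\varphi=\varphi^{\hat\lambda}$. For a suitable constant $C_1\ge2$ and $\Gamma(\s)=C_1e^{\psi(\hat\lambda_o)}$, successful training guarantees that, at all states,
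\begin{equation}\label{E:guide}
|\hat U-V^*|\le C_1,\qquad \pi^*\le\Gamma\hat\pi\hat\varphi,\qquad \Gamma\sum_{\a}\hat\pi\hat\varphi\le C,\qquad\Gamma\le CN^{L/2}.
\end{equation}

\textbf{Proposals from the Lagrangian bound.} Let $V_0=\hat U+H(2C_1+\tau)$ and $\theta=2+4C_1/\tau$. Consider exact value iteration in the true model:
\[
V_{k+1}=\T V_k,\qquad Q_k=r+\gamma\,\E V_k(\s'),\qquad \pi_k=e^{(Q_k-V_{k+1})/\tau},\qquad g_k=(V_k-V_{k+1})/\tau .
\]
The decrements satisfy $1\le g_0\le\theta-1$ and $0\le g_k\le\theta_k:=\gamma^k\theta$. Of these functions, the algorithm only ever evaluates $V_0$.

A \emph{trial} at $\s$ draws $\a\sim\hat\pi$ and keeps it with probability $\hat\varphi(\s,\a)$. A kept action is then accepted with probability $e^{-\E X}$, where
\[
X=\log\bigl(\Gamma(\s)\hat\pi(\a\,|\,\s)\hat\varphi(\s,\a)\bigr)-\bigl(r(\s,\a)+\gamma V_0(\s')-V_0(\s)\bigr)/\tau
\]
and the expectation is over $\s'$. Here $\E X\ge1$ and $|X|\le R$ for a known $R=O(N)$ with $R\ge2$. To realize this probability, draw $\s'$ and flip a coin of bias $(R-X)/2R$. Lemma~\ref{L:huber}, with $K=2$ and $\epsilon=1/R$, turns such flips into a $(1-\E X/R)$-coin. Flip a Poisson$(R)$ number of these coins and accept if all show heads.

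\textbf{The main agent.} We define procedures $\Sample_n(\s)$, which draws from $\pi_n(\cdot\,|\,\s)$, and $\Coin_k(\s)$, which is a $g_k(\s)/\theta_k$-coin. Every call uses fresh randomness.

\begin{itemize}[leftmargin=*]
\item $\Sample_0(\s)$ repeats trials and returns the first accepted action.

\item $\Sample_n(\s)$, for $1\le n\le\infty$, draws $\a$ from $\Sample_0(\s)$. For each integer $1\le k\le n$, it draws a Poisson$(\theta_k)$ number of successors of $(\s,\a)$ and runs $\Coin_{k-1}$ at each. It returns $\a$ if no coin shows heads, and otherwise starts again. The counts are generated together, by drawing a Poisson$(\gamma\theta H)$ number of levels $k\ge1$ with probabilities proportional to $\gamma^k$ and discarding those above $n$.

\item $\Coin_k(\s)$ draws $J\ge1$ with $\Pr(J=j)=(1-e^{-\theta_k})^j/(j\theta_k)$. It plays $J$ independent rounds and shows heads if all succeed.
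\begin{itemize}
\item For $k\ge1$, a round draws $\a$ from $\Sample_{k-1}(\s)$ and a Poisson$(\theta_k)$ count conditioned to be positive. It runs $\Coin_{k-1}$ at that many successors of $(\s,\a)$ and succeeds if at least one shows heads.
\item For $k=0$, apply Lemma~\ref{L:huber} with $K=\Gamma(\s)$ and $\epsilon=1/2$ to the event that a trial is accepted. Exchange heads and tails in the resulting coin, and apply the lemma to it with $K=1/(1-e^{-\theta})$ and $\epsilon=e^{-\theta}$. The round succeeds on heads.
\end{itemize}
\end{itemize}

At state $\s$, WCQS plays $\Sample_\infty(\s)$. To estimate the value, it draws $k\ge0$ with probability $(1-\gamma)\gamma^k$ and returns
\[
\widehat V(\s)=V_0(\s)-\tau\theta H\cdot\mathbf 1\{\Coin_k(\s)\text{ shows heads}\}.
\]

\subsection{Exactness and Complexity Analysis}

\begin{thm}\label{T:main}
Suppose Assumptions~\ref{As:1} and~\ref{As:2} hold. Let $N\ge2$, $\zeta\in(0,1)$, and $\eta=\log|\mathcal W|/\log(1/\gamma)$. Training uses $\mathrm{poly}(N,M,\log(1/\zeta))$ time and simulator calls. With probability at least $1-\zeta$ over training, the following hold at every state $\s$ simultaneously.
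\begin{enumerate}[label=(\roman*)]
\item The action played by WCQS has distribution exactly $\pi^*(\cdot\,|\,\s)$.
\item $\E\widehat V(\s)=V^*(\s)$, and $|\widehat V(\s)-V^*(\s)|\le C$ surely.
\item One action or value estimate takes, in expectation, $O(N^2)$ simulator calls and time
\[
O\bigl(M^2N^{5+\eta}\log N+N^{1+L/2}\bigr).
\]
\end{enumerate}
\end{thm}

By Hoeffding's inequality, averaging $O(\epsilon^{-2}\log(2/\zeta))$ estimates gives $V^*(\s)$ within $\epsilon$ with probability $1-\zeta$. Here $\epsilon$ is the error in the total value of all $N$ subproblems. Similarly, $r(\s,\a)+\gamma\widehat V(\s')$ is an unbiased estimate of $Q^*(\s,\a)$ with range $O(N)$, so $Q^*$ can be approximated in time $\mathrm{poly}(N,M,1/\epsilon)$.

The exponents in part (iii) do not depend on $\tau$. Without an exogenous state, they do not depend on $\gamma$ either. Nothing relies on high-precision arithmetic for the subagents, since \eqref{E:guide} tolerates constant errors.

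\section{Hardness at Zero Temperature}

At $\tau=0$, the log-sum-exp in $\T$ becomes a maximum. A short reduction from vertex cover shows that Theorem~\ref{T:main} does not extend to this case unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{prop}\label{P:hard}
Fix $\gamma\in(0,1)$ and let $\tau=0$. It is NP-hard to find an optimal action at a given state, and NP-hard to approximate $V^*(\s)$ within $N^{-C}$ for a suitable $C=C(\gamma)$. This holds under Assumptions~\ref{As:1} and~\ref{As:2} with binary actions, the single constraint $\sum_ia_i\le N/2$, $|\mathcal W|=2$, and $M=O(N^2)$.
\end{prop}

With binary actions, regularization changes $V^*$ by at most $\tau NH\log2$. So the dependence on $1/\tau$ in Theorem~\ref{T:main} cannot be made polynomial, under the same complexity assumption.

\section{Conclusion}

At any fixed positive temperature, the Lagrangian subagents determine the optimal value of a WCMDP up to an additive constant and dominate its optimal policy up to a constant factor. This is enough for a main agent to act exactly optimally in polynomial time, without storing a function of the joint state. For the regularized objective, the division of labor proposed in \citep{elshar} therefore does remove the exponential dependence on the number of subproblems.

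\appendix

\section{Proofs}\label{A:proofs}

\subsection{Proof of Proposition~\ref{P:dual}}

\textbf{Part (i).} The recursion \eqref{E:sub} is a contraction. It preserves $V\le\bar V$ because $\lambda_v^\intercal d_i\ge0$ and $1+\tau\log A+\gamma\bar V=\bar V$. It preserves $V\ge0$ because the idle action is free. Hence $Q^\lambda_{i,v}\ge-L\bar\lambda$, and the bound on $\pi^\lambda_{i,v}$ follows.

\textbf{Part (ii).} For $\mu,\lambda\in\Lambda$, put
\[
\delta=\lambda-\mu,\qquad h_{i,v}=V^\lambda_{i,v}-V^\mu_{i,v},\qquad \ell_{i,v}(x,a)=\tau\log\frac{\pi^\mu_{i,v}(a\,|\,x)}{\pi^\lambda_{i,v}(a\,|\,x)} .
\]
Subtracting the two copies of \eqref{E:sub} gives
\begin{equation}\label{E:ell}
\ell_{i,v}(x,a)=\delta_v^\intercal d_i(x,w(v),a)+h_{i,v}(x)-\gamma\,\E[h_{i,v'}(x')\,|\,v,x,a].
\end{equation}
Let $\E^\mu$ denote expectation when the subagents start from $\s$ and follow $\pi^\mu$. The discounted sum of \eqref{E:ell} along their trajectories telescopes, and we obtain
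\begin{equation}\label{E:bregman}
D_{\s}(\lambda)-D_{\s}(\mu)=\langle\delta,b-m^\mu(\s)\rangle+\mathcal K,\qquad
\mathcal K=\sum_i\E^\mu\sum_{t\ge0}\gamma^t\ell_{i,v_t}(x_{i,t},a_{i,t}).
\end{equation}
The conditional mean of $\ell_{i,v}(x,a)$ given $(v,x)$ is $\tau$ times a KL divergence. So $\mathcal K\ge0$, which proves convexity and the subgradient claim.

The set $\Lambda$ is compact in the product topology. Each $V^\lambda_{i,v}$ is a uniform limit of finite truncations of \eqref{E:sub}, so $D_{\s}$ and each $m^\lambda_v$ are continuous in $\lambda$. Thus a minimizer $\lambda^*$ exists. For $\lambda\in\Lambda$ and $\mu=\lambda^*+\epsilon(\lambda-\lambda^*)$, the subgradient inequality gives
\[
0\ge D_{\s}(\lambda^*)-D_{\s}(\mu)\ge-\epsilon\,\langle\lambda-\lambda^*,b-m^\mu\rangle .
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ yields $\langle\lambda-\lambda^*,b-m^*\rangle\ge0$, where $m^*=m^{\lambda^*}(\s)$. Therefore $\lambda^*_{v,l}>0$ implies $m^*_{v,l}\ge b_{v,l}$, and $\lambda^*_{v,l}<\bar\lambda$ implies $m^*_{v,l}\le b_{v,l}$.

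It remains to show that $\lambda^*_{v,l}<\bar\lambda$ always. The value $V^{\lambda^*}_{i,v}(x)\ge0$ equals the mean of $Q^{\lambda^*}_{i,v}(x,\cdot)$ under $\pi^{\lambda^*}_{i,v}$ plus $\tau$ times its entropy. So the mean of $\lambda_v^{*\intercal}d_i$ is at most $1+\gamma\bar V+\tau\log A=\bar V$, and $\lambda_v^{*\intercal}m^*_v\le N\bar V$. If $\lambda^*_{v,l}>0$, then $m^*_{v,l}\ge\beta N$, and hence $\lambda^*_{v,l}\le\bar V/\beta<\bar\lambda$.

\textbf{Part (iii).} By the definitions,
\[
D_{\s}(\lambda)+\tau\log\pi^\lambda(\a\,|\,\s)=\langle\lambda,b\rangle+\sum_iQ^\lambda_{i,o}(x_i,a_i)
=r(\s,\a)+\lambda_o^\intercal\bigl(b(w)-d(\s,\a)\bigr)+\gamma\,\E D_{\s'}(\lambda^{w'}),
\]
which is \eqref{E:onestep}. Taking $\lambda=\lambda^*$ and using $\varphi^\lambda\le1$ gives $\T U\le U$. Hence $V^*\le U$. \qed

\subsection{Proof of Theorem~\ref{T:gap}}

We need two lemmas. The first controls the effect of today's action on future prices.

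\begin{lem}[Quadratic growth]\label{L:growth}
There is a constant $c_0>0$ such that, for every $\s$, every minimizer $\lambda^*$ of $D_{\s}$, and every $\lambda\in\Lambda$,
\[
D_{\s}(\lambda)-U(\s)\ge c_0N\|\lambda-\lambda^*\|^2 .
\]
\end{lem}

\begin{proof}
Use the notation of \eqref{E:ell} with $\mu=\lambda^*$, and let $\Phi=D_{\s}(\lambda)-U(\s)$. By \eqref{E:bregman} and \eqref{E:cs},
\begin{equation}\label{E:Phi}
\Phi=\langle\lambda,b-m^*\rangle+\mathcal K,
\end{equation}
and both terms are nonnegative. For a family of functions $f_{i,v}(x,a)$, define the seminorm
\[
\|f\|_*^2=\sum_i\E^{\lambda^*}\sum_{t\ge0}\gamma^tf_{i,v_t}(x_{i,t},a_{i,t})^2 .
\]

\emph{Step 1: policies.} Let $e_{i,v}(x)=\max_a|\ell_{i,v}(x,a)|$. Both policies are at least $\rho$, so $e_{i,v}(x)$ is at most $\tau/\rho$ times their total variation distance. Pinsker's inequality gives
\[
\|e\|_*^2\le\frac{\tau\mathcal K}{2\rho^2}\le C\Phi .
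\]

\emph{Step 2: values.} Define $(P_0f)_{i,v}(x)=\gamma\,\E[f_{i,v'}(x')\,|\,v,x,a=0]$. At $a=0$, equation \eqref{E:ell} reads $h=\ell(\cdot,0)+P_0h$. Hence, for every $k\ge1$,
\begin{equation}\label{E:unroll}
h=\sum_{j<k}P_0^{\,j}\,\ell(\cdot,0)+P_0^{\,k}h .
\end{equation}
The policy $\pi^{\lambda^*}$ idles with probability at least $\rho$. By Jensen's inequality,
\[
(P_0f)_{i,v}(x)^2\le\gamma^2\rho^{-1}\,\E^{\lambda^*}[f_{i,v'}(x')^2\,|\,v,x],
\]
so $\|P_0f\|_*\le\rho^{-1/2}\|f\|_*$. The sum in \eqref{E:unroll} therefore has seminorm at most $k\rho^{-k/2}\|e\|_*$.

For the last term we use a bound that is uniform in $x$. For scalar arrays on the tree, let $(Pf)_v=\gamma\,\E[f_{v'}\,|\,v]$. Jensen's inequality gives $\|Pf\|\le\sqrt\gamma\,\|f\|$. Put $u_v=|\delta_v|_1$ and $\bar h_v=\max_{i,x}|h_{i,v}(x)|$. Log-sum-exp is nonexpansive in the maximum norm, so $\bar h\le u+P\bar h$. Since $\bar h$ is bounded, $\bar h\le\sum_{j\ge0}P^ju$. It follows that $|P_0^kh|\le\sum_{j\ge k}P^ju$ pointwise. As $\|u\|\le\sqrt L\,\|\delta\|$, we conclude that
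\[
\|h\|_*\le k\rho^{-k/2}\|e\|_*+\epsilon_k\sqrt N\,\|\delta\|,\qquad \epsilon_k=\frac{\sqrt L\,\gamma^{k/2}}{1-\sqrt\gamma}.
\]

\emph{Step 3: charges.} Solve \eqref{E:ell} for $\delta^\intercal d$. By Jensen's inequality, the conditional expectation term has seminorm at most $\sqrt\gamma\,\|h\|_*$. Thus, for some $C_k$ depending only on $k$ and the fixed parameters,
\begin{equation}\label{E:charges}
\|\delta^\intercal d\|_*\le\|e\|_*+2\|h\|_*\le C_k\sqrt\Phi+2\epsilon_k\sqrt N\,\|\delta\| .
\end{equation}

\emph{Step 4: prices.} We claim that, with $C'$ independent of $k$,
\begin{equation}\label{E:prices}
N\|\delta\|^2\le C'\bigl(\|\delta^\intercal d\|_*^2+\Phi\bigr).
\end{equation}
If $L>1$, Assumption~\ref{As:2} and the bound $\pi^{\lambda^*}_{i,v}\ge\rho$ give $\|\delta^\intercal d\|_*^2\ge\rho\kappa N\|\delta\|^2$.

If $L=1$, split the nodes into two classes. At a node with $m_v^*\ge\beta N/2$, the Cauchy--Schwarz inequality gives
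\[
\sum_i\E^{\lambda^*}[(\delta_vd_i)^2\,|\,v]\ge\delta_v^2\,(m^*_v)^2/N\ge\beta^2N\delta_v^2/4 .
\]
At any other node, \eqref{E:cs} forces $\lambda_v^*=0$. Then $\delta_v=\lambda_v$ and $\lambda_v(b_v-m_v^*)\ge\beta N\delta_v^2/(2\bar\lambda)$. Summing with weights $\omega_v$ and using \eqref{E:Phi} proves \eqref{E:prices}.

Finally, \eqref{E:charges} and \eqref{E:prices} give
\[
N\|\delta\|^2\le C'(2C_k^2+1)\,\Phi+8C'\epsilon_k^2\,N\|\delta\|^2 .
\]
Choose a constant $k$ with $8C'\epsilon_k^2\le1/2$ and rearrange.
\end{proof}

The second lemma concerns a single period. Its proof uses the classical smoothing method for local limit theorems \citep{stone}.

\begin{lem}\label{L:llt}
Let $(Y_i,Z_i)$, $i\le N$, be independent pairs, where $Y_i\in[0,1]^L$ and $Z_i$ is a centered random element of a Hilbert space with $\|Z_i\|^2\le LH$. Put $S=\sum_iY_i$, $Z=\sum_iZ_i$, and $m=\E S$. Suppose that $\mathrm{Cov}(S)\succeq\sigma NI$ for a constant $\sigma>0$. For $b\in\mathbb R^L$ and $\lambda\in[0,\bar\lambda]^L$, let $\varphi(y)=\mathbf 1\{y\le b\}e^{-\lambda^\intercal(b-y)/\tau}$. If $N$ exceeds a constant, then
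\begin{equation}\label{E:lltup}
\E\varphi(S)\le Ce^{-\psi(\lambda)},\qquad \E\bigl[\|Z\|^2\varphi(S)\bigr]\le CNe^{-\psi(\lambda)} .
\end{equation}
If in addition $m\le b$ and $\lambda^\intercal(b-m)=0$, then
\begin{equation}\label{E:lltlow}
\E\varphi(S)\ge c\,e^{-\psi(\lambda)} .
\end{equation}
\end{lem}

\begin{proof}
Let $Y_i'$ be an independent copy of $Y_i$. Since $\cos u\le1-u^2/3$ on $[-1,1]$, for $|\xi|_1\le1$ we have
\begin{equation}\label{E:cf}
|\E e^{\mathrm i\xi^\intercal Y_i}|=\bigl(\E\cos\xi^\intercal(Y_i-Y_i')\bigr)^{1/2}\le\exp\bigl(-\xi^\intercal\mathrm{Cov}(Y_i)\,\xi/3\bigr).
\end{equation}
Fix a real Schwartz function $\chi$ with $\chi(0)>0$ whose Fourier transform is supported in $\{|\xi|_1\le1/2\}$. Then $\chi^2$, and its product with any polynomial, has Fourier transform supported in $\{|\xi|_1\le1\}$.

\emph{Upper bounds.} Let $S'$ be a sum of some of the $Y_i$, with covariance at least $\sigma NI/2$. Fourier inversion and \eqref{E:cf} give $\E\chi^2(S'-y)\le CN^{-L/2}$ for all $y$. Since $\chi^2$ is bounded below near $0$, the sum $S'$ lies in any given unit cube with probability at most $CN^{-L/2}$. The same argument applies to any nonempty set $\mathcal I$ of coordinates, with $|\mathcal I|$ in place of $L$.

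Take $\mathcal I=\{l:\lambda_l\ge N^{-1/2}\}$, and bound the factors of $\varphi$ for the other coordinates by $1$. Summing over unit cubes gives
\begin{equation}\label{E:shift}
\sup_y\E\varphi(S'+y)\le C\prod_{l\in\mathcal I}\frac{N^{-1/2}}{1-e^{-\lambda_l/\tau}}\le Ce^{-\psi(\lambda)} .
\end{equation}
This includes the first bound in \eqref{E:lltup}.

For the second, split the indices into a bounded number of blocks of size at most $\sigma N/2L$. As $\mathrm{Cov}(Y_i)\preceq LI$, the bound \eqref{E:shift} applies to the complement of each block $F$. Write $Z_F=\sum_{i\in F}Z_i$. Conditioning on the pairs in $F$ gives
\[
\E\bigl[\|Z_F\|^2\varphi(S)\bigr]\le Ce^{-\psi(\lambda)}\,\E\|Z_F\|^2\le CNe^{-\psi(\lambda)} .
\]
Now use $\|Z\|^2\le C\sum_F\|Z_F\|^2$.

\emph{Lower bound.} Choose a constant $R_0$ so large that $f(y)=(1-|y|_2^2/R_0^2)\,\chi(y)^2$ has positive integral. By Fourier inversion,
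\[
N^{L/2}\,\E f(S-y)=(2\pi)^{-L}\int\hat f\bigl(u/\sqrt N\bigr)\,e^{-\mathrm iu^\intercal(y-m)/\sqrt N}\;\E e^{\mathrm iu^\intercal(S-m)/\sqrt N}\,du .
\]
By \eqref{E:cf}, the integrand is dominated by $Ce^{-\sigma|u|_2^2/3}$. Let $\Sigma=\mathrm{Cov}(S)/N$. On bounded sets of $u$, Taylor expansion shows that the last factor is $e^{-u^\intercal\Sigma u/2}+O(N^{-1/2})$, uniformly over the laws of the $Y_i$. So the right side is $\int f$ times the $\mathcal N(0,\Sigma)$ density at $(y-m)/\sqrt N$, plus a uniform $o(1)$ term.

We have $\sigma I\preceq\Sigma\preceq LI$ and $f(y)\le C\,\mathbf 1\{|y|_\infty<R_0\}$. Hence, for large $N$,
\[
\Pr\bigl(|S-y|_\infty<R_0\bigr)\ge cN^{-L/2}\qquad\text{whenever }|y-m|_\infty\le4R_0\sqrt N .
\]
Let $n_l=\lceil\sqrt N/(1+\sqrt N\lambda_l)\rceil$. The box $\prod_l[m_l-2R_0n_l,\,m_l]$ contains $\prod_ln_l\ge N^{L/2}e^{-\psi(\lambda)}$ disjoint cubes of this kind. Every point $y$ of the box satisfies $y\le b$ and
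\[
\lambda^\intercal(b-y)=\lambda^\intercal(m-y)\le2R_0L(1+\bar\lambda).
\]
So $\varphi\ge c$ on the box, which proves \eqref{E:lltlow}.
\end{proof}

We now prove the theorem. Uniqueness of $\lambda^*(\s)$ follows from Lemma~\ref{L:growth}. Put $\tilde U(\s)=\tilde D_{\s}(\lambda^*(\s))$ and $\Phi_{\s}(\lambda)=D_{\s}(\lambda)-U(\s)$.

\textbf{Stability of the correction.} The map $\lambda\mapsto\sum_v\omega_v\psi(\lambda_v)$ is $\sqrt{NLH}$-Lipschitz for $\|\cdot\|$. By Lemma~\ref{L:growth}, its values at $\lambda$ and $\lambda^*(\s)$ differ by at most $C\sqrt{\Phi_{\s}(\lambda)}$. Hence
\begin{equation}\label{E:sandwich}
-C\le\tilde D_{\s}(\lambda)-\tilde U(\s)\le2\Phi_{\s}(\lambda)+C\qquad\text{for all }\s\text{ and }\lambda\in\Lambda .
\end{equation}
Separating the root term of the correction, \eqref{E:onestep} becomes
\begin{equation}\label{E:corrected}
r(\s,\a)+\gamma\,\E\tilde D_{\s'}(\lambda^{w'})=\tilde D_{\s}(\lambda)+\tau\log\bigl(e^{\psi(\lambda_o)}\pi^\lambda(\a\,|\,\s)\varphi^\lambda(\s,\a)\bigr),\qquad\a\in\mathcal A(\s).
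\end{equation}

\textbf{The cost of one random transition.} Fix $\s$ and let $\lambda=\lambda^*(\s)$. Draw $\a\sim\pi^\lambda(\cdot\,|\,\s)$, ignoring the constraints, and then draw $\s'$. Condition on $w'$, which is independent of the pairs $(a_i,x_i')$. Let $\bar m$ be the restriction of $m^\lambda(\s)$ to the subtree rooted at $(w,w')$, and put
\[
Z=m^{\lambda^{w'}}(\s')-\bar m .
\]
Then $Z=\sum_iZ_i$, where $Z_i$ is the array of expected future consumptions of subproblem $i$ given $x_i'$, minus its mean. The $Z_i$ are independent and centered, and $\|Z_i\|^2\le LH$.

Let $\delta=\lambda^*(\s')-\lambda^{w'}$. By \eqref{E:cs}, $\langle\delta,b-\bar m\rangle=\langle\lambda^*(\s'),b-\bar m\rangle\ge0$. The subgradient inequality at $\lambda^{w'}$ gives
\[
\Phi_{\s'}(\lambda^{w'})\le-\langle\delta,b-\bar m-Z\rangle\le\|\delta\|\,\|Z\| .
\]
Together with Lemma~\ref{L:growth}, this yields
\begin{equation}\label{E:fluct}
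\Phi_{\s'}(\lambda^{w'})\le\|Z\|^2/(c_0N).
\end{equation}

\textbf{Applying Lemma~\ref{L:llt}.} Let $\lambda\in\Lambda$, $\a\sim\pi^\lambda(\cdot\,|\,\s)$, and $Y_i=d_i(s_i,a_i)$. With price $\lambda_o$ and budget $b(w)$, we have $\varphi(S)=\varphi^\lambda(\s,\a)$. We claim that the first bound in \eqref{E:lltup} holds for every $\lambda$ and $N$. We also claim that, for large $N$ and $\lambda=\lambda^*(\s)$, all three bounds hold with the $Z$ just defined.

Since $Y_i=0$ with probability at least $\rho$,
\[
\mathrm{Var}(\xi^\intercal Y_i)=\tfrac12\,\E\bigl(\xi^\intercal(Y_i-Y_i')\bigr)^2\ge\rho\,\E(\xi^\intercal Y_i)^2 .
\]
If $L>1$, this gives $\mathrm{Cov}(S)\succeq\rho^2\kappa NI$. If $L=1$ and $m\ge\beta N/2$, it gives $\mathrm{Var}(S)\ge\rho\beta^2N/4$. In both cases the lemma applies, and \eqref{E:cs} supplies the hypothesis of \eqref{E:lltlow}.

Suppose instead that $L=1$ and $m<\beta N/2$. Chebyshev's inequality gives
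\[
\E\varphi(S)\le\Pr(S>3\beta N/4)+e^{-\lambda_o\beta N/(4\tau)}\le Ce^{-\psi(\lambda_o)} .
\]
If also $\lambda=\lambda^*(\s)$, then $\lambda_o=0$ by \eqref{E:cs}. Markov's inequality gives $\E\varphi(S)\ge1/2$, and $\E[\|Z\|^2\varphi(S)]\le\E\|Z\|^2\le LHN$.

Finally, for bounded $N$ the first bound is trivial, because $\varphi\le1$ and $\psi$ is bounded. This proves both claims.

\textbf{Part (i).} For bounded $N$ there is nothing to prove, since $0\le V^*\le U\le D_{\s}(0)\le N\bar V$ and the correction is bounded. So let $N$ be large and $\lambda=\lambda^*(\s)$. By \eqref{E:corrected},
\[
\exp\Bigl(\frac{\T\tilde U(\s)-\tilde U(\s)}\tau\Bigr)=e^{\psi(\lambda_o)}\,\E_{\a\sim\pi^\lambda}\bigl[\varphi^\lambda(\s,\a)\,e^{-\gamma y(\a)/\tau}\bigr],\qquad y(\a)=\E\bigl[\tilde D_{\s'}(\lambda^{w'})-\tilde U(\s')\,\big|\,\a\bigr].
\]
By \eqref{E:sandwich} and \eqref{E:fluct},
\[
-C\le y(\a)\le C+C\,\E[\|Z\|^2\,|\,\a]/N .
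\]
The lower bound on $y$ and \eqref{E:lltup} show that the exponential above is at most $C$. For the other direction, apply Jensen's inequality under the probability measure proportional to $\pi^\lambda\varphi^\lambda$. The exponential is at least
\[
e^{\psi(\lambda_o)}\,\E\varphi(S)\cdot\exp\Bigl(-C-C\,\frac{\E[\|Z\|^2\varphi(S)]}{N\,\E\varphi(S)}\Bigr)\ge c,
\]
by \eqref{E:lltup} and \eqref{E:lltlow}, applied for each $w'$. Thus $\|\T\tilde U-\tilde U\|_\infty\le C$. Since $\T$ is a $\gamma$-contraction, $\|\tilde U-V^*\|_\infty\le CH$.

\textbf{Part (ii).} Part (i) and \eqref{E:sandwich} give $|\tilde D_{\s}(\lambda)-V^*(\s)|\le2B+C$. They also give $V^*(\s')\le\tilde D_{\s'}(\lambda^{w'})+C$ at every successor. By \eqref{E:corrected}, for feasible $\a$,
\[
Q^*(\s,\a)-V^*(\s)\le\tau\log\bigl(e^{\psi(\lambda_o)}\pi^\lambda(\a\,|\,\s)\varphi^\lambda(\s,\a)\bigr)+2B+C .
\]
This is the bound on $\pi^*$. The remaining assertion is the first bound in \eqref{E:lltup}. \qed

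\subsection{Proof of Theorem~\ref{T:main}}\label{A:main}

\textbf{Training.} To sample a row $p_i(\cdot\,|\,s_i,a_i)$, let all other subproblems idle. If that joint action is infeasible, then no feasible action uses the row, and we fill it arbitrarily. Rows of $q$ are sampled with all subproblems idle. By Hoeffding's inequality and a union bound over rows and subsets of states, $O(N^4(M+\log(NM/\zeta)))$ samples per row give total variation error at most $N^{-2}$ in all sampled rows, with probability $1-\zeta$. Condition on this event.

At every feasible pair, the estimated and true joint kernels are within $(N+1)/N^2\le2/N$ in total variation. Optimal values lie in $[0,N\bar V]$. By contraction, the functions $V^*$ and $Q^*$ of the two models differ by at most $2H\bar V$. Their optimal policies therefore agree up to a constant factor. The estimated model satisfies Assumptions~\ref{As:1} and~\ref{As:2}, which do not involve transitions.

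\textbf{Subagents.} In the estimated model, keep the nodes of depth less than $T$ and set the values at depth $T$ to zero. Since $\gamma^T\le1/N$, this changes each root value $V^\lambda_{i,o}$ and $Q^\lambda_{i,o}$ by at most $\bar V/N$. Uniformly over $\Lambda$, it therefore changes $D_{\s}$ by at most a constant and $\pi^\lambda$ by at most a constant factor.

Identity \eqref{E:bregman} holds for the truncated dual with the same proof. So the truncated dual is convex with subgradients of norm at most $N\sqrt{LH}$, on a box of diameter at most $\bar\lambda\sqrt{LH}$. The best of $N^2$ projected subgradient iterates has error at most $\bar\lambda LH$. Extend this iterate by zeros to obtain $\hat\lambda$. Define $\hat U(\s)$ and $\hat\pi$ as $\tilde D_{\s}(\hat\lambda)$ and $\pi^{\hat\lambda}$, computed with the truncated recursion. Theorem~\ref{T:gap}(ii) for the estimated model, together with the comparisons above, gives \eqref{E:guide}.

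The truncated tree has $O(N^\eta\log N)$ nodes. A subgradient needs one backward and one forward pass, at cost $O(M^2)$ per node and subproblem. The subagents thus take time $O(M^2N^{3+\eta}\log N)$ per state.

\textbf{Trials.} By \eqref{E:guide}, $|\hat U-\T\hat U|\le2C_1$. Since $V_0-\T V_0=\hat U-\T\hat U+2C_1+\tau$, we get $1\le g_0\le\theta-1$. Monotonicity and contraction then give $0\le g_k\le\theta_k$ and $V_k\to V^*$.

For feasible $\a$, the same calculation gives $Q_0-V_0\le Q^*-V^*-\tau$. Hence
\[
\E X=\log(\Gamma\hat\pi\hat\varphi)-(Q_0-V_0)/\tau\ge\log(\Gamma\hat\pi\hat\varphi/\pi^*)+1\ge1 .
\]
Every term of $X$ is $O(N)$, because $\hat\pi\ge c\rho^N$ and $\hat\varphi\ge e^{-L\bar\lambda N/\tau}$ on feasible actions. So the use of Lemma~\ref{L:huber} in a trial is valid. A Poisson$(R)$ number of $(1-\E X/R)$-coins all show heads with probability $e^{-\E X}$, and this takes at most $19R^2$ simulator calls in expectation.

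A trial therefore proposes and accepts $\a$ with probability
\[
\hat\pi\hat\varphi\,e^{-\E X}=e^{(Q_0-V_0)/\tau}/\Gamma=e^{-g_0(\s)}\,\pi_0(\a\,|\,\s)/\Gamma(\s).
\]
By \eqref{E:guide}, it keeps its proposal with probability at most $C/\Gamma$. So it uses $O(N^2/\Gamma)$ simulator calls in expectation.

It follows that $\Sample_0$ has law $\pi_0$ and uses $O(\Gamma)$ trials in expectation. In a round of $\Coin_0$, the first factory is valid because $e^{-g_0}\le1/2$, and it produces an $e^{-g_0}$-coin. The second is valid because $g_0\le\theta-1$ implies
\[
\frac{1-e^{-g_0}}{1-e^{-\theta}}\le1-e^{-\theta}.
\]
Thus $\Coin_0$ also uses $O(\Gamma)$ trials in expectation. By Wald's identity, each of the two procedures uses $O(N^2)$ simulator calls and $O(N^{L/2})$ proposals in expectation. A proposal takes time $O(N)$, and the subagents are run once at $\s$ and once per simulator call. Both procedures therefore satisfy the bounds of part (iii).

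\textbf{Parts (i) and (ii).} We show by induction on $k$ that $\Sample_k$ has law $\pi_k$, and that a round of $\Coin_k$ succeeds with probability
\[
y_k=\frac{1-e^{-g_k(\s)}}{1-e^{-\theta_k}} .
\]
The second claim implies that $\Coin_k$ shows heads with probability
\[
\E y_k^J=\sum_{j\ge1}\frac{(1-e^{-g_k(\s)})^j}{j\theta_k}=\frac{g_k(\s)}{\theta_k}.
\]
The case $k=0$ was proved above.

Suppose the claims hold below level $k$, and let $1\le j\le k$. A Poisson$(\theta_j)$ number of calls to $\Coin_{j-1}$ at successors of $(\s,\a)$ produce no heads with probability
\begin{equation}\label{E:noheads}
\exp\bigl(-\theta_j\,\E g_{j-1}(\s')/\theta_{j-1}\bigr)=\exp\bigl(-\gamma\,\E g_{j-1}(\s')\bigr)=e^{(Q_j-Q_{j-1})(\s,\a)/\tau}.
\end{equation}
So $\Sample_k$ accepts $\a\sim\pi_0$ with probability $e^{(Q_k-Q_0)/\tau}\ge e^{-\theta H}$, and its output has law $\pi_k$.

The average of \eqref{E:noheads} with $j=k$ over $\a\sim\pi_{k-1}$ is $e^{(V_{k+1}-V_k)/\tau}=e^{-g_k(\s)}$. At least one head therefore occurs with probability $1-e^{-g_k(\s)}$. A head requires a positive count, so conditioning on a positive count divides this probability by $1-e^{-\theta_k}$. This completes the induction.

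Taking the product of \eqref{E:noheads} over all $j\ge1$, we see that $\Sample_\infty$ accepts $\a\sim\pi_0$ with probability $e^{(Q^*-Q_0)/\tau}\ge e^{-\theta H}$. Its output has law $\pi^*$, which is part (i). For part (ii),
\[
\E\widehat V(\s)=V_0(\s)-\tau\theta H\sum_{k\ge0}(1-\gamma)\gamma^k\,\frac{g_k(\s)}{\theta_k}=V_0(\s)-\tau\sum_{k\ge0}g_k(\s)=V^*(\s).
\]
The two possible values of $\widehat V(\s)$ differ by the constant $\tau\theta H$.

\textbf{Part (iii).} Let cost mean either simulator calls or time. Let $B$ bound the expected cost of $\Sample_0$, of $\Coin_0$, and of one simulator call together with constant bookkeeping. We have shown that $B$ can be taken of the order claimed in part (iii). Let $G_k$ be the largest expected cost, over all states and actions, of drawing a successor and running $\Coin_k$ there. Put
\[
E=e^{\theta H},\qquad S_n=E\Bigl(2B+\sum_{k=1}^n\theta_kG_{k-1}\Bigr).
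\]
Since $\Sample_n$ makes at most $E$ attempts in expectation, its expected cost is at most $S_n$. This includes $n=\infty$.

In $\Coin_k$ with $k\ge1$, the expected number of rounds is $\E J=(e^{\theta_k}-1)/\theta_k\le e^{\theta_k}$. The expected number of direct calls to $\Coin_{k-1}$ is
\[
\E J\cdot\frac{\theta_k}{1-e^{-\theta_k}}=e^{\theta_k}.
\]
Hence $G_0\le2B$ and
\[
G_k\le e^{\theta_k}(2B+S_{k-1}+G_{k-1})\le e^{\theta_k}(2S_{k-1}+G_{k-1}).
\]
The sequence $S_n$ is nondecreasing and $\prod_ke^{\theta_k}\le E$, so $G_{k-1}\le2kES_{k-1}$. Substituting into the definition of $S_k$ gives
\[
S_k\le(1+2E^2k\theta_k)\,S_{k-1}.
\]
Since $\sum_kk\theta_k$ is a finite constant, $S_\infty=O(B)$ and $G_k=O((k+1)B)$. The first bound covers an action. Averaging the second over the geometric level $k$ covers a value estimate. \qed

\subsection{Proof of Proposition~\ref{P:hard}}

Take a graph on $n\ge2$ vertices and an integer $1\le k\le n$. Label the edges with distinct strings of $t=\lceil2\log_2n\rceil$ bits. Let $w_1,w_2,\dots$ be independent fair bits. There are $N=2n$ subproblems, and at most $n$ may be active in any period.

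Half of the subproblems are \emph{fillers}, whose state is a clock. Of these, $n-k$ earn $1$ if active at time $0$, and $n-1$ earn $1$ if active at time $t+1$.

The other half correspond to vertices. Each records its own actions at times $0,\dots,t$. At each time $j\in\{1,\dots,t\}$, it earns $1$ if its action equals $w_j$. At time $t+1$, it earns a \emph{bonus} of $1/2$ if it is active, it was active at time $0$, and its actions at times $1,\dots,t$ spell the label of an edge at its vertex.

There are no other rewards, and all subproblems are absorbed after time $t+1$. Thus $M=O(2^t)=O(N^2)$. Call the rewards of size $1$ \emph{base rewards}, and let $V_{\rm base}$ be their discounted sum. Let $\mathrm{cov}(I)$ be the number of edges covered by a vertex set $I$. We claim that, at the initial state,
\begin{equation}\label{E:cover}
V^*=V_{\rm base}+\gamma^{t+1}2^{-t-1}\max_{|I|\le k}\mathrm{cov}(I).
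\end{equation}

To attain this value, activate a maximizing set at time $0$, copy the bits correctly, and at time $t+1$ activate one chosen vertex that covers the labeled edge, if there is one. This leaves room to collect every base reward.

For the upper bound, fix a policy and its first action. Let $I_0$ be the set of vertices active at time $0$, and let $I\subseteq I_0$ have size $\min(k,|I_0|)$. Every bonus goes to a vertex in one of three groups.
\begin{itemize}
\item Vertices in $I_0\setminus I$. At least $|I_0\setminus I|$ filler rewards are lost at time $0$.
\item Vertices in $I$ that miscopied a bit. Each has lost a base reward of its own.
\item Vertices in $I$ that copied correctly. If $j\ge1$ of these earn a bonus, then $I$ covers the edge labeled $w_1\cdots w_t$, and at least $j-1$ filler rewards are lost at time $t+1$.
\end{itemize}
So the number of bonuses is at most the number of lost base rewards, plus one if $I$ covers the labeled edge. A lost base reward is worth at least $\gamma^{t+1}$, and a bonus is worth $\gamma^{t+1}/2$. The value of the policy is therefore at most $V_{\rm base}+\gamma^{t+1}2^{-t-1}\mathrm{cov}(I)$.

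This proves \eqref{E:cover}, and it shows that any optimal first action yields a maximizing set $I$. The factor $\gamma^{t+1}2^{-t-1}$ is inverse polynomial in $N$. Hence either task in the proposition decides whether the graph has a vertex cover of size $k$. \qed

\section{Limitations and Future Work}

The results are exact for the regularized objective only. The policy $\pi^*$ can lose order $\tau NH$ in unregularized reward, so it is not a substitute for Lagrangian policies when that reward is the goal. The constants in our proofs grow at least exponentially in $1/\tau$ and $H$, and WCQS as stated is not a practical algorithm. It also needs a simulator that can be queried at any state, whereas WCQL learns from a single trajectory. We do not know whether Assumption~\ref{As:2} can be dropped for $L>1$, or whether $|\mathcal W|$ can be removed from the exponent of the running time. Equality constraints and budgets that are sublinear in $N$ are not covered.

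\end{document}
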